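\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Expl}{Expl}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}

\title{Approximate Equilibria of Piecewise Polynomial Mean-Field Games:\\
Polynomial Time with Two States, PPAD-Complete with Three}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper locates the number of states at which a long horizon makes discrete-time mean-field games hard to solve. The games have a fixed number of actions, and their rewards and transitions are continuous, piecewise polynomial functions of fixed degree, with breakpoints in the mass of one state. Neither monotonicity nor contractivity is assumed. With two states, the whole set of Nash equilibria can be searched approximately in time polynomial in the input size, the horizon $T$, the reward and Lipschitz bounds, and $1/\epsilon$. For example, one can compute an $\epsilon$-Nash equilibrium whose welfare is at least that of every exact equilibrium minus $\epsilon$, even if the population dynamics are chaotic. With three states, two actions and time-dependent data, finding a single policy of exploitability at most $T^{1-\delta}$ is PPAD-complete for every fixed $\delta\in(0,1)$.
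\end{abstract}

\section{Introduction}

A mean-field game \cite{HMC,LL} replaces the interaction of many similar players by a fixed-point problem for one player and a flow of distributions. Efficient global algorithms for this problem generally need contractivity \cite{GHXZ,CK} or monotonicity \cite{Perrin,ABS}, and many models have neither property.

Guo, Hu and Zhang \cite{GHZ} introduced the optimization problem MF-OMO in order to find several, and possibly all, equilibria of such models. Their guarantees leave the cost of doing so open. Projected gradient descent is shown to converge from points near an equilibrium. Games with linear rewards and mean-field independent dynamics are solved through $2^{SA(T+1)}$ linear programs, where $S$ and $A$ count states and actions and $T$ is the horizon. When the transitions are $C_P$-Lipschitz in the mean field, passing from a small objective value to a small exploitability costs a factor of order $(1+C_P)^{T+1}$.

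The horizon is often the only large parameter. The epidemic benchmark in \cite{GHZ}, for instance, has two states, two actions and up to $100$ periods. This leads to a basic question. \emph{For a fixed number of states, can one equilibrium, or all of them, be approximated in time polynomial in the horizon?}

\paragraph{Our work and approach.}
We answer the question for piecewise polynomial games (Definition \ref{def:pp}) with a fixed degree and a fixed number of actions. The answer changes between two and three states.

With two states, any fixed number of additive Lipschitz statistics can be approximated over the entire equilibrium set in polynomial time (Theorem \ref{thm:two}). The state flows of all equilibria can be listed approximately, in expected time governed by a covering number of the approximate equilibria (Corollary \ref{cor:list}). A grid of polynomial size does not give this, because the dynamics can amplify rounding errors exponentially. We instead propagate sets of reachable populations with exponential precision. The key fact is that these sets have only polynomially many components (Proposition \ref{prop:count}), although they come from exponentially many sequences of decisions. The influence of actions on the dynamics may be arbitrarily weak, and may vanish.

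With three states, finding even one approximate equilibrium is PPAD-complete (Theorem \ref{thm:three}). The hard games are time-dependent. They have two actions and affine rewards, and their transitions can be taken piecewise affine, or $C^q$ with bounded derivatives for any fixed $q$. The two free coordinates of the population act as a reversible computer, while each individual player rarely changes state.

Finite-player games with a fixed number of states and actions, in which players observe the population, can be solved approximately in time polynomial in $T$ and the number of players (Section \ref{sec:ext}). In this sense the mean-field limit can be harder than the games it is meant to simplify.

\paragraph{Related work.}
The closest work is by Yardim, Goldman and He \cite{YGH}. They prove PPAD-completeness for finite-horizon mean-field games in which the number of states grows with the input. They also give a six-state game for which the mean-field approximation needs exponentially many players in $T$. These results do not determine the complexity for a fixed number of states. We know of no earlier worst-case polynomial algorithm for the two-state class treated here, and of no earlier hardness result with three states.

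The time axis makes the problem resemble a graphical game on a path. For such games, dynamic programming on a grid goes back to \cite{KLS}, and Elkind, Goldberg and Goldberg \cite{EGG} solve the two-action case by tracking polynomially many event points. Deligkas, Fearnley and Savani \cite{DFS} prove PPAD-hardness for polymatrix games with $20$ actions on trees and $400$ actions on paths, by packing bits into a constant number of real registers. One difference is that an approximate equilibrium of a graphical game tolerates a local error everywhere, whereas our flow equation must hold exactly. Another is that three states provide only two registers.

Several ideas are borrowed. The residual in Section \ref{sec:two} is a two-state form of the primal-dual objective in \cite{GHZ}. Comparing the length of an interval with its distance to the orbits of critical points is standard in one-dimensional dynamics \cite{dMvS}. The reduction starts from the planar fixed-point problem of Chen and Deng \cite{CD}. It uses computation by planar maps \cite{Moore}, circuit evaluation in the digits of one number \cite{KR}, uncomputation \cite{Bennett}, and averaging over samples \cite{DGP}.

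\section{Problem setup}

We use the model of \cite{GHZ}. There are $S$ states, $A\ge2$ actions, times $t=0,\dots,T$, and an initial distribution $\mu_0$. The mean field $L_t$ is a joint distribution of states and actions, with state marginal $\mu_t$. A player in state $s$ who takes action $a$ receives $r_t(s,a,L_t)$ and moves according to $P_t(\cdot|s,a,L_t)$. The choice of $P_T$ is immaterial. A policy $\pi$ induces the flow $L=\Gamma(\pi)$ given by
\[
L_t(s,a)=\mu_t(s)\pi_t(a|s),\qquad
\mu_{t+1}(s')=\sum_{s,a}L_t(s,a)P_t(s'|s,a,L_t).
\]
Let $V^{\pi}(L)$ be the expected total reward of $\pi$, started from $\mu_0$, against a fixed flow $L$.

\begin{definition}[Approximate Nash equilibrium]
The exploitability of $\pi$ is
\[
\Expl(\pi)=\max_{\pi'}V^{\pi'}(\Gamma(\pi))-V^{\pi}(\Gamma(\pi)).
\]
The policy is an $\epsilon$-Nash equilibrium if $\Expl(\pi)\le\epsilon$, and an exact equilibrium if $\Expl(\pi)=0$.
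\end{definition}

\begin{definition}[Piecewise polynomial game]\label{def:pp}
A function of the mean field $L$ is piecewise polynomial of degree $d$ if it is continuous and the following holds for some state $s$ and rationals $0=b_0<\dots<b_m=1$. On each slab $\{b_{i-1}\le\mu(s)\le b_i\}$, it agrees with a polynomial in the entries of $L$ of degree at most $d$ with rational coefficients. A game is piecewise polynomial of degree $d$ if all its rewards and transition probabilities are, and $\mu_0$ is rational.
\end{definition}

By continuity, such a game has an exact equilibrium \cite[Proposition 1]{GHZ}. The input lists the breakpoints and coefficients in binary for every $t$, and $n>T$ denotes its length. We are also given an integer $C\ge1$ such that, for all $t,s,a,L,L'$,
\[
|r_t(s,a,L)|\le C,\qquad |r_t(s,a,L)-r_t(s,a,L')|\le C\|L-L'\|_1,
\]
\[
\|P_t(\cdot|s,a,L)-P_t(\cdot|s,a,L')\|_1\le C\|L-L'\|_1 .
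\]

\paragraph{Examples with two states.}
The SIS epidemic game of \cite{CK}, used in \cite{GHZ}, has degree one. For an unstable example, take states and actions in $\{0,1\}$, write $x=\mu(1)$, and let
\[
P_t(1|s,a,L)=(1-\delta_t)\,4x(1-x)+\delta_t a,\qquad \delta_t\in[0,1].
\]
For small $\delta_t$ the population follows a perturbed chaotic logistic map. An action whose immediate effect is exponentially small in $T$ can then decide the final rewards.

\section{Two states: searching the whole equilibrium set}\label{sec:two}

Let the states be $0$ and $1$, and write $x=\mu(1)$. Parametrize a distribution on actions by a point of $[0,1]^{A-1}$: action $i<A$ has probability $u_i\prod_{j<i}(1-u_j)$, and action $A$ has the remainder. A one-period policy is then a point $u\in[0,1]^D$, where $D=2(A-1)$. Let $L(x,u)$ be the resulting mean field and $F_t(x,u)$ the next value of $x$. The function $F_t$ is continuous. Between breakpoints in $x$, it is a polynomial in $(x,u)$ whose degree is bounded in terms of $A$ and $d$.

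A \emph{criterion of dimension $k$} is a function
\[
J(\pi)=\sum_{t=0}^T g_t(\Gamma(\pi)_t)\in\R^k .
\]
Here each coordinate of $g_t$ is bounded by $C$, is $C$-Lipschitz, and takes rational values computable in polynomial time at rational points. Social welfare and the distance to a prescribed flow are examples, after enlarging $C$ by a constant factor.

\paragraph{A local residual.}
Let $v$ and $v'$ stand for the value of state $1$ minus that of state $0$, at times $t$ and $t+1$. With $L=L(x,u)$, put
\[
q(s,a)=r_t(s,a,L)+P_t(1|s,a,L)\,v',\qquad \bar q(s)=\max_a q(s,a),
\]
\begin{equation}\label{eq:res}
E_t(x,u,v,v')=2\,\bigl|v-\bar q(1)+\bar q(0)\bigr|+\sum_{s,a}L(s,a)\bigl(\bar q(s)-q(s,a)\bigr).
\end{equation}
Set $\bar v=2C(T+1)$.

\begin{lemma}\label{lem:res}
Let $\pi$ have parameters $(u_t)$ and state flow $(x_t)$. For any $v_0,\dots,v_T$ and $v_{T+1}=0$,
\[
\Expl(\pi)\le\sum_{t=0}^T E_t(x_t,u_t,v_t,v_{t+1}).
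\]
If $\pi$ is an exact equilibrium, all terms on the right vanish for suitable $v_t\in[-\bar v,\bar v]$.
\end{lemma}

\paragraph{The algorithm.}
Let $\Lambda\ge1$ be a common Lipschitz constant, in the maximum norm, of $F_t$, $E_t$ and $g_t\circ L$ for $|v|,|v'|\le\bar v$. One can take $\Lambda=O(C^2(T+1))$. Fix a coarse scale
\[
\eta=1/\lceil 6\Lambda(T+1)/\epsilon\rceil,
\]
and let the fine scale $\tau$ be the largest power of $1/2$ with
\begin{equation}\label{eq:tau}
4\tau(T+1)\Lambda^T\le\eta .
\end{equation}
For an interval $I=[a,b]\subseteq[0,1]$, let $I^+$ denote any closed interval with endpoints in $\tau\Z$ such that
\[
[a-\tau,b+\tau]\cap[0,1]\ \subseteq\ I^+\ \subseteq\ [a-3\tau,b+3\tau]\cap[0,1].
\]

A \emph{box} is a closed cube $X\times U$ of the grid of mesh $\eta$ on $[0,1]\times[0,1]^D$. A \emph{label} is a pair $(v,w)$ with $v\in\eta\Z\cap[-\bar v,\bar v]$, $w\in(\eta\Z)^k$ and $\|w\|_\infty\le\bar v$. A box with lowest corner $(x^\circ,u^\circ)$ \emph{leads} from $(v,w)$ to $(v',w')$ at time $t$ if
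\[
E_t(x^\circ,u^\circ,v,v')\le\Lambda\eta
\quad\text{and}\quad
w'=w+\eta\,\bigl\lfloor g_t(L(x^\circ,u^\circ))/\eta\bigr\rfloor ,
\]
where the floor is taken in each coordinate.

For each label $\sigma$ the algorithm stores a finite union of closed intervals $R_t(\sigma)$. Initially $R_0(v,0)=\{\mu_0(1)\}^+$ for every $v$, and the other sets are empty. For $t=0,\dots,T$ it computes
\begin{equation}\label{eq:rec}
R_{t+1}(\sigma')=\bigcup F_t\bigl((I\cap X)\times U\bigr)^+ .
\end{equation}
The union is over labels $\sigma$, components $I$ of $R_t(\sigma)$, and boxes $X\times U$ that lead from $\sigma$ to $\sigma'$ and have $I\cap X\neq\emptyset$. Overlapping intervals are merged. Finally, for each $w$ with $R_{T+1}(0,w)\ne\emptyset$, the algorithm traces \eqref{eq:rec} backward and outputs the resulting policy.

Since $\tau$ is exponentially small, the sets $R_t(\sigma)$ have room for exponentially many components. The next proposition shows that this does not happen.

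\begin{proposition}\label{prop:count}
For fixed $A$ and $d$, every set $R_t(\sigma)$ has at most $\poly(n,C,1/\epsilon)$ components.
\end{proposition}

\begin{theorem}\label{thm:two}
Fix $A$, $d$ and $k$. Given a two-state piecewise polynomial game of degree $d$, a criterion $J$ of dimension $k$, and $\epsilon\in(0,1)$, the algorithm runs in time $\poly(n,C,1/\epsilon)$ and outputs a nonempty list of policies such that
\begin{itemize}
\item every listed policy is an $\epsilon$-Nash equilibrium;
\item for every exact equilibrium $\pi^\star$, some listed $\pi$ satisfies $\|J(\pi)-J(\pi^\star)\|_\infty\le\epsilon$.
\end{itemize}
\end{theorem}

The list therefore matches, within $\epsilon$, the best and worst equilibrium welfare, or every equilibrium trade-off among a fixed number of statistics. A listed policy need not be close to an exact equilibrium.

Entire flows can be recovered too. There may be exponentially many of them, so the running time must depend on their number.

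\begin{corollary}\label{cor:list}
In the setting of Theorem \ref{thm:two}, let $T\ge1$ and $\rho\in(0,1)$. Suppose that the state flows $(x_1,\dots,x_T)$ of all $\epsilon$-Nash equilibria can be covered by $\mathcal N$ balls of radius $\rho/T$ in the maximum norm. Then a randomized algorithm, which is not told $\mathcal N$, outputs a list of $\epsilon$-Nash equilibria in expected time $\mathcal N\cdot\poly(n,C,1/\epsilon,1/\rho)$. The state flow of every exact equilibrium is within $2\rho$ of that of a listed policy, in the maximum norm.
\end{corollary}

Two natural strengthenings of Theorem \ref{thm:two} are unlikely to hold.

\begin{proposition}\label{prop:limits}
Unless $\mathrm{P}=\mathrm{NP}$, no polynomial-time algorithm produces the list in Theorem \ref{thm:two} in either of these cases:
\begin{itemize}
\item[(i)] time is measured in $\log(1/\epsilon)$ instead of $1/\epsilon$, even for mean-field independent dynamics;
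\item[(ii)] transitions may also have breakpoints in the fraction of players using an action, even for constant $\epsilon$.
\end{itemize}
\end{proposition}

\section{Three states: PPAD-completeness}\label{sec:three}

PPAD \cite{Papa} is the class of search problems whose complete problems include approximate Brouwer fixed points and approximate Nash equilibria of finite games \cite{DGP}. When $C=1$, every policy has exploitability at most $2(T+1)$. With three states it is hard to improve on this by any power of $T$.

\begin{theorem}\label{thm:three}
Fix $\delta\in(0,1)$ and an integer $q\ge0$. There is a degree $d$, equal to $1$ if $q=0$, such that finding a $T^{1-\delta}$-Nash equilibrium of a piecewise polynomial game of degree $d$ with $S=3$, $A=2$ and $C=1$ is PPAD-complete. Hardness holds for time-dependent games in which
\begin{itemize}
\item rewards are affine in the state distribution;
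\item transitions depend on the mean field only through the state distribution, and are $C^q$ with all partial derivatives of orders $1,\dots,q$ bounded by $1$;
\item actions have an effect only at time $0$.
\end{itemize}
\end{theorem}

\paragraph{Computing in the plane.}
Fix a $C^q$ piecewise polynomial function $h:\R\to[-1,1]$, with rational data, such that
\[
h(z)=z\quad(|z|\le 1/2),\qquad h(z)=\operatorname{sign}z\quad(|z|\ge1).
\]
For $q=0$ take $h(z)=\max\{-1,\min\{z,1\}\}$. A \emph{move} is a map of $\R^2$ of the form
\begin{equation}\label{eq:move}
z\longmapsto z+\alpha\,h(\beta z_j+\theta)\,e_i,\qquad i,j\in\{1,2\}.
\end{equation}
If $i\ne j$, the move is a \emph{shear}. A shear is undone exactly, at every point, by changing the sign of $\alpha$. It displaces no point by more than $|\alpha|$. Translations along an axis are shears.

Given integers $b\ge1$ and $K\ge3$, call $y\in[0,2)^2$ \emph{readable} if
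\[
\dist(2^m y_l,\Z)\ge\frac1{2K}\qquad(l=1,2;\ m=0,\dots,b).
\]
The \emph{bits} of $y$ are the $2b+2$ binary digits of $\lfloor2^by_1\rfloor$ and $\lfloor2^by_2\rfloor$.

\begin{lemma}\label{lem:circuit}
Let $\mathcal C$ be a circuit of two-input NAND gates with $2b+2$ inputs, one output and $G$ nodes in all. Let $o\in[0,1)$ be rational and $\ell=7G+12$. One can construct in polynomial time a sequence of $O(G^2)$ shears, each with $|\alpha|\le12$ and $|\beta|\le8K$, with the following property. If $p\in[0,1]^2$ and $y=p+(o,o)$ is readable, the sequence maps $2^{-\ell}p$ to a point $z$ with
\[
\bigl|\,1.28\,z_1-\mathcal C(\text{bits of }y)\,\bigr|\le0.01 .
\]
The constant in $O(G^2)$ is absolute.
\end{lemma}

In the reduction, the players choose $p$ at time $0$. The population then evaluates a circuit at $p$, the result is paid out as a reward, and the computation is reversed. This is repeated for many offsets $o$. Unreadable points give wrong but bounded rewards, and they never corrupt later evaluations.

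\begin{remark}
For fixed $S$ and $A$, the MF-OMO objective is a sum of Lipschitz terms that couple only neighboring times. Dynamic programming on a grid therefore finds a point with inverse-polynomial objective value in polynomial time. By Theorem \ref{thm:three}, no polynomial-time procedure can always turn such a point into a good policy, unless PPAD is solvable in polynomial time. Thus the amplification of errors behind the exponential factor in \cite{GHZ} is a computational obstacle, already with three states.
\end{remark}

\section{Proofs of main results}

Auxiliary notation is local to each proof.

\subsection{Proof of Lemma \ref{lem:res}}
Write the $t$-th residual as $2b_t+c_t$, following the two terms of \eqref{eq:res}. Define $W_{T+1}=0$ and
\[
W_t(0)=W_{t+1}(0)+\bar q_t(0),\qquad W_t(1)=W_t(0)+v_t .
\]
Then
\[
r_t(s,a,L_t)+\sum_{s'}P_t(s'|s,a,L_t)W_{t+1}(s')-W_t(s)
\]
differs from $q_t(s,a)-\bar q_t(s)$ by at most $b_t$. Take expectations and sum over $t$. Against $\Gamma(\pi)$, any policy earns at most $\mu_0^\top W_0+\sum_tb_t$, while $\pi$ earns at least $\mu_0^\top W_0-\sum_t(b_t+c_t)$. This proves the inequality.

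If $\pi$ is an exact equilibrium, let $v_t$ be the difference of the optimal values of the two states against $\Gamma(\pi)$. Then $|v_t|\le\bar v$. The Bellman equation gives $b_t=0$, and $W$ is the optimal value function. The same summation now gives $\sum_tc_t=\Expl(\pi)=0$. \qed

\subsection{Proof of Proposition \ref{prop:count}}
We construct a set $B_t$ of polynomial size such that every component of $R_t(\sigma)$ is long compared with its distance to $B_t$. Write
\[
F_t(x,u)=f_t(x)+H_t(x,u),\qquad H_t(x,u)=\sum_{\nu\ne0}a_{t,\nu}(x)u^\nu,\qquad
m_t(x)=\sum_{\nu\ne0}|a_{t,\nu}(x)| .
\]
The sums have $M$ terms and the degree in $u$ is at most $e$, where $M$ and $e$ depend only on $A$ and $d$. The number $m_t(x)$ measures the influence of the policy at $x$.

\medskip\noindent\textit{Step 1: Each box retains a polynomial share of this influence.}
There is $\kappa=c\eta^e\le1$, with $c>0$ depending only on $A$ and $d$, such that for every $x$ and every grid cube $U$,
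\begin{equation}\label{eq:osc}
\max_{u\in[0,1]^D}|H_t(x,u)|\le m_t(x),\qquad
\max_{u,u'\in U}\bigl(H_t(x,u)-H_t(x,u')\bigr)\ge\kappa\, m_t(x).
\end{equation}
The first bound is immediate. For the second, let $u^\circ$ be the lowest corner of $U$ and consider the polynomial $y\mapsto H_t(x,u^\circ+\eta y)-H_t(x,u^\circ)$ on $[0,1]^D$. By equivalence of norms, its coefficients are at most a constant times the oscillation of $H_t(x,\cdot)$ on $U$. Substituting $y=(u-u^\circ)/\eta$ bounds each $|a_{t,\nu}(x)|$ by a constant times $\eta^{-e}$ times that oscillation.

\medskip\noindent\textit{Step 2: Cells of small distortion.}
Put
\[
\zeta=\frac{\kappa}{4(T+1)},\qquad \tau_0=\frac{\tau}{6M+4}.
\]
Let $Z_t\subset[0,1]$ consist of the multiples of $\eta$, the breakpoints of $F_t$, and the following points. On each polynomial piece, for each nonconstant $p$ among $f_t'$ and the $a_{t,\nu}$, include all solutions of
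\[
|p(x)|=\tau_0(1+\zeta)^i,\qquad i=0,1,2,\dots .
\]
These polynomials have bounded degree and satisfy $|p|\le2^{\poly(n)}$. Also $1/\zeta$ and $\log(1/\tau_0)$ are polynomial in $n$, $C$ and $1/\epsilon$. Hence $|Z_t|$ is polynomial.

Call the closed interval between consecutive points of $Z_t$ a \emph{cell}. On a cell, each $p$ either stays in $[-\tau_0,\tau_0]$, or keeps its sign and varies by a factor at most $1+\zeta$. So for $x$ and $b$ in the same cell,
\begin{align}
|f_t'(x)-f_t'(b)|&\le\zeta|f_t'(b)|+2\tau_0,\label{eq:d1}\\
|H_t(x,u)-H_t(b,u)|&\le\zeta m_t(b)+2M\tau_0,\label{eq:d2}
\end{align}
where derivatives are taken within the cell. Define
\[
B_0=\{0,1,\mu_0(1)\},\qquad B_{t+1}=\{0,1\}\cup f_t(B_t\cup Z_t).
\]
Only one map is applied at each time, so $|B_{t+1}|\le|B_t|+|Z_t|+2$. Thus $|B_t|$ is polynomial. These sets are used only in the analysis.

\medskip\noindent\textit{Step 3: The invariant.}
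Let $c_t=\frac\kappa2\bigl(\frac{1-\zeta}{1+\zeta}\bigr)^t$. For $t\le T+1$ we have $\kappa/4\le c_t\le\kappa/2$. We claim that every component $I$ of every $R_t(\sigma)$ satisfies
\begin{equation}\label{eq:fat}
|I|\ge\tau\qquad\text{and}\qquad|I|\ge c_t\dist(I,B_t).
\end{equation}
The first inequality follows from the padding. The second holds at $t=0$, and it passes from an interval to any larger one. So it suffices to prove it at time $t+1$ for one term $Y^+$ of \eqref{eq:rec}, where $Y=F_t((I\cap X)\times U)$. If $Y^+$ contains $0$ or $1$, there is nothing to prove. Otherwise $|Y^+|\ge|Y|+\tau$.

Suppose first that $I\cap X$ contains a point $b\in B_t\cup Z_t$. By \eqref{eq:osc}, $|Y|\ge\kappa m_t(b)$ and $\dist(Y,f_t(b))\le m_t(b)$. Since $f_t(b)\in B_{t+1}$, the claim follows.

Suppose next that $I\cap X$ contains no such point. The endpoints of $X$ belong to $Z_t$, so $I\cap X=I$. Let $b$ be a point of $B_t\cup Z_t$ nearest to $I$. Then $I$ and $b$ lie in one cell, and $|I|\ge c_t\dist(I,b)$ by induction. Put $s=|f_t'(b)|$ and $m=m_t(b)$.

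By \eqref{eq:d1}, the endpoints of $I$ can be named $x,x'$ so that $f_t(x)-f_t(x')\ge(1-\zeta)s|I|-2\tau_0$. Choose $u,u'\in U$ attaining the oscillation of $H_t(b,\cdot)$. By \eqref{eq:osc} and \eqref{eq:d2},
\[
|Y|\ \ge\ F_t(x,u)-F_t(x',u')\ \ge\ (1-\zeta)s|I|+(\kappa-2\zeta)m-(4M+2)\tau_0 .
\]
Evaluating $F_t$ at the endpoint of $I$ nearest to $b$ gives
\[
\dist(Y,f_t(b))\le(1+\zeta)\bigl(s\dist(I,b)+m\bigr)+(2M+2)\tau_0 .
\]
Since $(1+\zeta)c_{t+1}=(1-\zeta)c_t$ and $c_t\le\kappa/2\le\kappa-2\zeta$, we obtain
\[
c_{t+1}\dist(Y,f_t(b))\le(1-\zeta)s|I|+\tfrac\kappa2m+(2M+2)\tau_0
\le|Y|+(6M+4)\tau_0\le|Y^+| .
\]
This proves \eqref{eq:fat}.

\medskip\noindent\textit{Step 4: Counting.}
If $I$ satisfies \eqref{eq:fat} and $x\in I$, then $\dist(x,B_t)+\tau\le(4/\kappa+2)|I|\le6|I|/\kappa$. So each component contributes at least $\kappa/6$ to
\[
\int_0^1\frac{dx}{\dist(x,B_t)+\tau}\ \le\ 2|B_t|\ln(1+1/\tau).
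\]
The components are disjoint. Their number is therefore at most $12\kappa^{-1}|B_t|\ln(1+1/\tau)$, which is polynomial. \qed

\subsection{Proof of Theorem \ref{thm:two}}
\noindent\textit{Step 1: Running time.}
There are polynomially many labels and boxes, and by Proposition \ref{prop:count} polynomially many components. All endpoints lie in $\tau\Z$, so they have polynomially many bits.

A term of \eqref{eq:rec} requires the minimum and maximum of $F_t$ over a product of intervals, to accuracy $\tau/2$. Systems of polynomial inequalities in a fixed number of variables can be decided in polynomial time \cite{BPR}. Binary search on each polynomial piece therefore gives these values. Further bisection on the coordinates gives rational points attaining them within $\tau$. We store these points.

\medskip\noindent\textit{Step 2: Each output is an $\epsilon$-Nash equilibrium.}
Start from an endpoint $\hat x_{T+1}$ of a component of $R_{T+1}(0,w)$. Given $\hat x_{t+1}\in R_{t+1}(\sigma_{t+1})$, choose a term of \eqref{eq:rec} containing it. This fixes a label $\sigma_t=(v_t,w_t)$, a component $I$ and a box $X\times U$. We can find $(\hat x_t,u_t)\in(I\cap X)\times U$ with
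\[
|F_t(\hat x_t,u_t)-\hat x_{t+1}|\le4\tau .
\]
Indeed, if $\hat x_{t+1}$ lies between the values at the two stored points, bisect the segment joining them. Otherwise one of the stored points works.

Let $\pi$ be the policy with parameters $(u_t)$, and let $(x_t)$ be its true state flow. Since $|x_0-\hat x_0|\le3\tau$, induction and \eqref{eq:tau} give
\[
|x_t-\hat x_t|\le4\tau(t+1)\Lambda^t\le\eta\qquad(t\le T).
\]
So $(x_t,u_t)$ is within $2\eta$ of the corner of its box, and $E_t(x_t,u_t,v_t,v_{t+1})\le3\Lambda\eta$. Lemma \ref{lem:res} gives $\Expl(\pi)\le3\Lambda\eta(T+1)\le\epsilon/2$. In the same way,
\[
\|J(\pi)-w\|_\infty\le(T+1)(2\Lambda+1)\eta\le\epsilon/2 .
\]

\medskip\noindent\textit{Step 3: No exact equilibrium is missed.}
Let $\pi^\star$ be an exact equilibrium, with $x_t,u_t,v_t$ as in Lemma \ref{lem:res}. Round each $v_t$ down to $\tilde v_t\in\eta\Z$, and choose a box containing $(x_t,u_t)$. The residual at its corner, with arguments $\tilde v_t,\tilde v_{t+1}$, is at most $\Lambda\eta$. These boxes thus lead through labels $(\tilde v_t,w_t)$ with $w_0=0$. By induction $x_t\in R_t(\tilde v_t,w_t)$.

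Hence $R_{T+1}(0,w_{T+1})$ is nonempty, and $\|J(\pi^\star)-w_{T+1}\|_\infty\le\epsilon/2$. By Step 2, the policy output for $w_{T+1}$ has the required property. The list is nonempty because an exact equilibrium exists. \qed

\subsection{Proof of Corollary \ref{cor:list}}
For each $t=1,\dots,T$, partition the line into intervals of length $\rho$, shifted independently by a uniform element of $\{0,\rho/T,\dots,(T-1)\rho/T\}$. We grow sequences $(Y_1,\dots,Y_j)$ of such intervals meeting $[0,1]$, extending only those that pass the following test.

Put $\epsilon'=\min\{\epsilon,\rho/(3T)\}$. Apply Theorem \ref{thm:two} with accuracy $\epsilon'$ and criterion $J=\sum_{1\le t\le j}\dist(x_t,Y_t)$. Evaluate $J$ within $\epsilon'$ on each listed policy, by simulating its flow with polynomially many bits. The sequence passes if some estimate is at most $2\epsilon'$. For $j=T$, output the corresponding policy.

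A sequence containing the flow of an exact equilibrium always passes. Conversely, for each passing sequence there is an $\epsilon$-Nash equilibrium with $\dist(x_t,Y_t)\le\rho/T$ for all $t\le j$. This proves the bound $2\rho$.

It also shows that, for some center $c$ of the covering, every $Y_t$ in a passing sequence is within $2\rho/T$ of $c_t$. For each $t$, the expected number of such intervals is at most $1+5/T$. By independence, the expected number of passing sequences of a given length is at most $\mathcal N(1+5/T)^T\le \exp(5)\,\mathcal N$. Each has $O(1/\rho)$ extensions. \qed

\subsection{Proof of Proposition \ref{prop:limits}}
Take a subset-sum instance with positive integers $c_0,\dots,c_{m-1}$ and target $0\le c\le\sum_tc_t$. Let $Z=2^{m+1}\sum_tc_t$. Use states and actions in $\{0,1\}$, $x_0=0$, and zero rewards, so that every policy is an exact equilibrium. Let $y_t$ be the fraction of players using action $1$.

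For (i), let $T=m$ and $P_t(1|s,a)=s/2+2^{m-1-t}c_ta/Z$ for $t<m$. Then $x_m=\sum_tc_ty_t/Z$. Take
\[
J=\sum_{t<m}\min\{y_t,1-y_t\}+|x_m-c/Z| .
\]
If the instance is solvable, $\min J=0$. Otherwise, rounding each $y_t$ to $\{0,1\}$ shows $J\ge1/Z$. A list with $\epsilon=1/(3Z)$ decides the instance.

For (ii), let $[\,\cdot\,]$ denote truncation to $[0,1]$, and replace $a$ by $[3y_t-1]$ in the transition. Append one period with $P(1|s,a,L)=[x-c/Z+1/2]$, and then $\lceil\log_2Z\rceil$ periods with $P(1|s,a,L)=[2x-1/2]$. Replace the last term of $J$ by $|x_T-1/2|$. A solvable instance again has $\min J=0$. In an unsolvable one, either some $y_t$ with $t<m$ lies in $(1/3,2/3)$, or $|x_m-c/Z|\ge1/Z$ and then $x_T\in\{0,1\}$. In both cases $J\ge1/3$. \qed

\subsection{Proof of Lemma \ref{lem:circuit}}
We first write a program for two real registers $X,Y$, and then realize it by shears.

A \emph{test} of a register against a threshold $\vartheta>0$ adds a constant to the \emph{other} register if the tested value exceeds $\vartheta$. It is \emph{safe} if the tested value lies in $[0,2\vartheta]$ and differs from $\vartheta$ by at least $\vartheta/(2K)$. The instruction $\mathrm{If}_X(\vartheta,c,w)$ consists of two tests:
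\[
Y\leftarrow Y+w\,\mathbf 1\{X>\vartheta\},\qquad\text{then}\qquad X\leftarrow X+c\,\mathbf 1\{Y>0.7w\}.
\]
We use it only when $0\le Y\le0.3w$ beforehand. Then the second test is safe, and the instruction adds $(c,w)$ to $(X,Y)$ exactly when $X>\vartheta$. Define $\mathrm{If}_Y$ by exchanging the registers.

Number the nodes $1,\dots,G$ in topological order. The inputs come first, in the reverse of the order in which Step 1 writes them. Add a node $G+1$ fed by one wire from the output. Give node $g$ the weight $\omega_g=10^{G+3-g}$, so that $\omega_{G+1}=100$.

\medskip\noindent\textit{Step 1: Loading the bits.}
Start from $(X,Y)=p$ and translate both registers by $o$. For $m=0,\dots,b$, run $\mathrm{If}_X(2^{-m},-2^{-m},10^{m+1})$. Before this instruction, $2^mX$ lies in $[0,2)$ and is congruent to $2^my_1$ modulo $1$. So readability makes the test safe. Afterwards $X\in[0,1)$ and
\[
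Y=y_2+\sum_{m=0}^b\xi_m10^{m+1},
\]
where the $\xi_m$ are the bits of $y_1$.

Now run $\mathrm{If}_Y(0.7\cdot10^{m+1},-10^{m+1},w)$ for $m=b,\dots,0$, followed by $\mathrm{If}_Y(2^{-m},-2^{-m},w)$ for $m=0,\dots,b$. Over these $2b+2$ instructions, let $w$ run through $\omega_{2b+2},\dots,\omega_1$. The first group recovers the $\xi_m$ and the second reads the bits of $y_2$. All tests are safe. At the end $Y\in[0,1)$ and
\begin{equation}\label{eq:digits}
X=\varrho+\sum_gd_g\omega_g,\qquad \varrho\in[0,1),
\end{equation}
where $d_g$ is the input bit if $g$ is an input node, and $d_g=0$ otherwise.

\medskip\noindent\textit{Step 2: Evaluating the circuit.}
Let $\phi_g$ be the total weight of the nodes fed by $g$, counted once per wire. Process $g=1,\dots,G$ as follows, with $w=10,100,\dots$ in successive instructions.
\begin{itemize}
\item For an input node, run $\mathrm{If}_X(0.7\omega_g,\ \phi_g-\omega_g,\ w)$.
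\item For a gate, translate $X$ by $\phi_g$. Then run $\mathrm{If}_X(1.7\omega_g,\ -2\omega_g-\phi_g,\ w)$ and $\mathrm{If}_X(0.7\omega_g,\ -\omega_g,\ w)$.
\end{itemize}
By induction, when a gate is reached all earlier digits in \eqref{eq:digits} are zero, and its own digit is the sum of its two inputs. The instructions clear this digit. They add $1$ along each outgoing wire unless the digit was $2$, which is the NAND rule.

Every digit stays in $\{0,1,2\}$. So the part of $X$ below position $g$ is at most $\frac29\omega_g+1\le0.3\omega_g$. Each threshold is therefore missed by at least $0.3\omega_g$, and the tested value is at most twice the threshold. Since $0.3/1.7\ge1/6\ge1/(2K)$, all tests are safe. The program ends with
\[
X=100\,\mathcal C(\text{bits of }y)+\varrho .
\]
It has $O(G)$ operations. All register values, constants and thresholds are at most $10^{2G+3}\le2^{\ell-2}$ in absolute value, and all thresholds are at least $2^{-G}$.

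\medskip\noindent\textit{Step 3: Realization by shears.}
Represent the registers by $z=(2^{-i}X,\,2^{-(2\ell-i)}Y)$, with $i=\ell$ between operations. The four assignments
\[
z_2\leftarrow z_2+z_1,\qquad z_1\leftarrow z_1+z_2,\qquad z_2\leftarrow z_2-z_1/2,\qquad z_1\leftarrow z_1-2z_2
\]
map $(z_1,z_2)$ to $(2z_1,z_2/2)$. On $[-1,1]^2$ they read only values $\xi\in[-3,3]$, for which $\xi=6h(\xi/6)$. So there they agree with four shears having $|\alpha|\le12$. This lowers $i$ by one. Exchanging the coordinates raises $i$ by one.

To test $X$ against $\vartheta$, lower $i$ until $2\vartheta\le2^i<4\vartheta$. For a safe test,
\[
\mathbf 1\{X>\vartheta\}=\tfrac12+\tfrac12\,h\bigl(2K(2^iz_1/\vartheta-1)\bigr).
\]
The test is thus a translation and a shear, with $|\alpha|\le1$ and $|\beta|\le8K$. Then raise $i$ back to $\ell$. The point stays in $[-1,1]^2$ between rescalings, because $0\le X\le2\vartheta\le2^i$ and $|Y|\le2^\ell$. Tests of $Y$ are symmetric.

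Each operation takes $O(G)$ shears. Finally lower $i$ to $7$, so that $1.28z_1=X/100$. \qed

\subsection{Proof of Theorem \ref{thm:three}}
We reduce from the following PPAD-complete problem \cite{CD}; see also \cite[Definition 3.2]{DFS}. A Boolean circuit colors the grid $\{0,\dots,M-1\}^2$, where $M=2^\nu$, with colors $1,2,3$. A boundary point $(i,j)$ has color
\begin{equation}\label{eq:bdry}
1\ \text{ if } i\le0,\qquad 2\ \text{ if } i>0\text{ and }j\le0,\qquad 3\ \text{ otherwise}.
\end{equation}
The task is to find a unit square whose corners carry all three colors.

Extend the coloring to $\Z^2$ by \eqref{eq:bdry}. This creates no new solution, because the only square to which \eqref{eq:bdry} gives three colors is $[0,1]^2$. Color $l\in\{1,2\}$ occurs only where coordinate $l$ is at most $M-1$. Color $3$ occurs only where both coordinates are positive.

\medskip\noindent\textit{Step 1: Samples.}
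Let $b=\nu+3$, and let $K$ be an odd integer fixed below. For $p\in[0,1]^2$ and $k\in\{0,\dots,K-1\}$, call sample $k$ \emph{good} if $p+(k/K,k/K)$ is readable. Since $K$ is odd, for fixed $m$ and $l$ the numbers $2^m(p_l+k/K)$ are $K$ equally spaced points modulo $1$. At most one of them is at distance less than $1/(2K)$ from an integer. Hence at most $2b+2$ samples are bad.

From the bits of sample $k$, a circuit can compute
\[
\hat p_l=2^{-b}\bigl(\lfloor2^b(p_l+k/K)\rfloor-\lfloor2^bk/K\rfloor\bigr),\qquad l=1,2,
\]
and $|\hat p_l-p_l|<2^{-b}$. The \emph{site} of the sample is $\lfloor3M\hat p-(M,M)\rfloor\in\Z^2$. Since $3M2^{-b}=3/8$, all sites are corners of one unit square.

Let $\mathcal C_{k,c}$ output $1$ exactly when the site of sample $k$ has color $c$. It depends on $k$ and $K$ only through a $b$-bit constant. So all these circuits can be padded to a common polynomial size $G$ that does not depend on $K$. Let $\Sigma_{k,c}$ be the sequence of shears from Lemma \ref{lem:circuit}, with offset $k/K$. For some $W=O(G^2)$ independent of $K$, it maps $[0,1]^2$ into $[-W,W]^2$. Fix $K=256W(b+1)+1$, with $W$ an integer.

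Starting from $z=p$, halve each coordinate $\ell$ times. Then, for each pair $(k,c)$, apply $\Sigma_{k,c}$, \emph{record} the first coordinate as $z^{k,c}$, and apply $\Sigma_{k,c}^{-1}$. Every evaluation starts at $2^{-\ell}p$, whether or not earlier samples were good.

Let $f_c$ be the fraction of samples that are good and have a site of color $c$. Put $y_c=\frac{1.28}K\sum_kz^{k,c}$. Then
\begin{equation}\label{eq:avg}
f_1+f_2+f_3\ge0.99,\qquad |y_c-f_c|\le0.01+\frac{1.28W(2b+2)}K\le0.02 .
\end{equation}

\medskip\noindent\textit{Step 2: Transitions.}
Split each shear into $Q$ equal shears. Realize each halving of $z_i\in[0,1]$ by the moves
\[
z_i\leftarrow z_i-\tfrac2m\,h(z_i/2)=(1-\tfrac1m)z_i,\qquad m=Q+1,\dots,2Q,
\]
whose factors multiply to $1/2$. Every move now has $|\alpha|\le12/Q$. The sum of all $|\alpha|$ is at most a polynomially bounded integer $H\ge1$ that does not depend on $Q$. Put $\lambda=1/(6H)$.

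The states are $1,2,3$ and the actions are $0,1$. Let $\mu_0=(\frac13+\lambda,\frac13+\lambda,\frac13-2\lambda)$. At time $0$, a player in state $l\in\{1,2\}$ who takes action $0$ moves to state $3$ with probability $\lambda/\mu_0(l)$. In all other cases the player stays. With $p_l=\pi_0(1|l)$, this gives $\mu_1(l)=\frac13+\lambda p_l$.

From time $1$ on, actions have no effect. Each move takes one period, and each recording takes $R$ periods. Set $\lambda_1=\lambda$. In a recording period nobody changes state, and we set $\kappa_t=0$ and $\lambda_{t+1}=\lambda_t$. In the period of a move \eqref{eq:move}, set $\kappa_t=3\lambda|\alpha|$, $\lambda_{t+1}=(1-\kappa_t)\lambda_t$, and
\begin{equation}\label{eq:P}
P_t(\cdot|s,a,L)=(1-\kappa_t)e_s+\frac{\kappa_t}3(1,1,1)
+\lambda_{t+1}\,\alpha\,h\Bigl(\beta\,\frac{\mu(j)-1/3}{\lambda_t}+\theta\Bigr)(e_i-e_3).
\end{equation}
This is a probability vector for every $L$, because $\lambda_{t+1}|\alpha|\le\kappa_t/3$. Also $\sum_t\kappa_t\le1/2$, so $\lambda/2\le\lambda_t\le\lambda$. The game ends after the last move.

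For $m\ge1$, the $m$-th derivative of an entry of \eqref{eq:P} with respect to $\mu(j)$ is at most $(12/Q)(16K/\lambda)^m\|h^{(m)}\|_\infty$. A polynomial choice of $Q$ therefore gives the required Lipschitz and derivative bounds. All coefficients have polynomially many bits.

Define $z(t)\in\R^2$ by $\mu_t(l)=\frac13+\lambda_tz_l(t)$ for $l=1,2$. Averaging \eqref{eq:P} over $s\sim\mu_t$ shows that $z(t+1)$ is exactly the image of $z(t)$ under the move. Since $z(1)=p$, the population carries out the computation of Step 1.

\medskip\noindent\textit{Step 3: Rewards.}
In each of the $R$ periods that record $z^{k,c}$, set
\[
r_t(s,a,L)=\mathbf 1\{s=c\}\,\Bigl(\frac{\lambda}{2\lambda_t}\Bigr)^2\Bigl(\mu(1)-\frac13\Bigr).
\]
All other rewards are zero. These rewards are affine, bounded by $1$ and $1$-Lipschitz.

Let $V_t(s)$ be the value of state $s$ at time $t\ge1$ against $\Gamma(\pi)$. Only the first term of \eqref{eq:P} depends on $s$. Hence, along the flow,
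\[
V_t(l)-V_t(3)=r_t(l)-r_t(3)+(1-\kappa_t)\bigl(V_{t+1}(l)-V_{t+1}(3)\bigr).
\]
A reward difference at time $t$ thus enters at time $1$ with weight $\lambda_t/\lambda$. Each period recording $z^{k,c}$ contributes $\lambda z^{k,c}/4$ in favor of state $c$. Therefore
\[
\Delta_l:=V_1(l)-V_1(3)=\frac{\lambda RK}{5.12}\,(y_l-y_3),\qquad l=1,2 .
\]
Only the decision at time $0$ matters, so
\begin{equation}\label{eq:expl}
\Expl(\pi)=\lambda\sum_{l=1,2}\bigl((1-p_l)\max\{\Delta_l,0\}+p_l\max\{-\Delta_l,0\}\bigr).
\end{equation}

\medskip\noindent\textit{Step 4: Decoding.}
Suppose that some color is missing from the sites of the good samples. By \eqref{eq:avg}, one $f_c$ is $0$ and another is at least $0.495$. So $|f_l-f_3|\ge0.24$ for some $l\in\{1,2\}$. Then $y_l-y_3$ has the same sign as $f_l-f_3$, and its absolute value is at least $0.2$.

If the sign is positive, some site has color $l$. For that sample $\hat p_l<2/3$, so $p_l\le3/4$. If the sign is negative, some site has color $3$. For that sample $\hat p_l>1/3$, so $p_l\ge1/4$. In both cases \eqref{eq:expl} gives
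\[
\Expl(\pi)\ge\frac{0.2\,\lambda^2RK}{4\cdot5.12}>\lambda^2R .
\]
The horizon satisfies $T\le T_0R$, where $T_0$ is polynomial and does not depend on $R$. Choose a polynomially bounded integer $R\ge(T_0/\lambda^2)^{1/\delta}$. Then $T^{1-\delta}\le\lambda^2R$.

So for any $T^{1-\delta}$-Nash equilibrium, the sites carry all three colors. They lie in one unit square and can be computed from $p$ in polynomial time. This proves hardness.

\medskip\noindent\textit{Step 5: Membership in PPAD.}
This step is standard. Let $q^\pi_t(s,\cdot)$ be the optimal action values against $\Gamma(\pi)$. Let $\Psi(\pi)_t(\cdot|s)$ be the Euclidean projection of $\pi_t(\cdot|s)+q^\pi_t(s,\cdot)$ onto the simplex. The map $\Psi$ sends a product of simplices to itself, has Lipschitz constant $2^{\poly(n)}$, and can be evaluated to $m$ bits in time $\poly(n,m)$. For such a map, finding $\pi$ with $\|\Psi(\pi)-\pi\|_\infty\le\gamma$ is in PPAD by the usual reduction to Sperner's lemma \cite{Papa,EY}. The variational inequality for the projection gives
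\[
\max_aq^\pi_t(s,a)-\sum_a\pi_t(a|s)q^\pi_t(s,a)\le\bigl(2+AC(T+1)\bigr)\gamma .
\]
The exploitability is the sum of the left-hand sides with weights $\mu_t(s)$. An inverse-polynomial $\gamma$ therefore suffices. \qed

\section{Extensions}\label{sec:ext}

\paragraph{Comparison with finitely many players.}
Consider the $N$-player version of a game. The mean field is the empirical distribution of states and actions, and transitions are conditionally independent. Each player observes her own state and the current number of players in each state. The next proposition is a quantitative form of the usual backward induction (see, for example, \cite{GL}).

\begin{proposition}\label{prop:N}
Fix $S$, $A$ and $d$. For a piecewise polynomial game of degree $d$, a symmetric Markov $\epsilon$-Nash equilibrium of the $N$-player version can be computed in time $\poly(n,C,N,1/\epsilon)$.
\end{proposition}

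\begin{proof}
Work backward in time through the at most $(N+1)^S$ vectors of state counts. Given the continuation values, each one-period game has an equilibrium in which players in the same state use the same mixed action, by Kakutani's theorem. Its payoffs are sums over $N^{O(S^2A)}$ tables of counts. By coupling, they are $O(NC(T+1))$-Lipschitz in these mixed actions. A search over a polynomial-size grid thus finds mixed actions with one-period regret at most $\epsilon/(T+1)$. Use them to define the values at the current time. Bit lengths grow additively from one period to the next, and by backward induction no deviation gains more than $\epsilon$.
\end{proof}

For the games of Theorem \ref{thm:three}, the version with polynomially many players can therefore be solved approximately in polynomial time, although the mean-field problem is PPAD-complete.

\paragraph{Open questions.}
The polynomial in Theorem \ref{thm:two} has high degree, and no claim of practical efficiency is made. Proposition \ref{prop:limits} concerns the whole equilibrium set, so it leaves open whether \emph{one} approximate equilibrium can be found in polynomial time for all Lipschitz two-state games. It also remains open whether three states suffice for hardness when the transitions are affine, or when the game is time-homogeneous.

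\end{document}
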